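# ROTA: Federated Sampling in Õ(√κ) Communication Rounds with Rotated Shared Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian federated learning needs samples from a density $\pi\propto e^{-V}$ on $\mathbb R^d$, where $V$ is a sum of functions held by different clients. A strongly convex $V$ with condition number $\kappa$ can be minimized in $\tilde O(\sqrt\kappa)$ rounds with messages of $\tilde O(d)$ bits. For sampling with messages of that size, the known round bounds grow with the dimension. They are $\tilde O(d^{1/3})$ for federated Hamiltonian Monte Carlo, and $d^{o(1)}$ for a recent sampler with constant accuracy and $\kappa\le2$.

We propose *ROTA*ted-noise sampling (ROTA), which steers a diffusion by rotating shared Gaussian noise and computes the rotation angles in parallel. We prove that ROTA reaches total variation error $\varepsilon$ in $O(\sqrt\kappa\,\ell^2)$ rounds of $O(d\ell^4)$ bits per client, where $\ell=O(\log(Nd\kappa/\varepsilon))$ and $N$ is the number of clients. Thus, given shared randomness, sampling matches accelerated optimization in both rounds and message size, up to logarithmic factors. For non-convex potentials that satisfy a log-Sobolev inequality, $O(\kappa\ell^2)$ rounds suffice. Both results allow arbitrary heterogeneity among the clients.

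## 1 Introduction

We study federated sampling, in which $N$ clients and a server must draw a point from

$$\pi(x)\propto e^{-V(x)},\qquad V(x):=\sum_{c=1}^N f_c(x),\qquad x\in\mathbb R^d. \tag{1}$$

Only client $c$ knows $f_c$. In Bayesian learning, $f_c$ is the negative log-likelihood of that client's data plus a share of the negative log-prior. As in federated optimization, both the number of synchronizations and the size of each message matter. A message is usually about as large as the model.

The direct approach runs a gradient-based sampler and aggregates one gradient per round. Its round count inherits the dimension dependence of the sampler, for example $\tilde O(\kappa\sqrt d)$ for the proximal sampler (Fan, Yuan, and Chen 2023; Altschuler and Chewi 2024). Methods with local steps need order $\sqrt d$ rounds (Deng et al. 2024) or $\tilde O(d^{1/3})$ rounds (Liang et al. 2026). Parallel samplers need polylogarithmically many rounds in $d$, but aggregate polynomially many gradients in each (Anari, Chewi, and Vuong 2024).

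Optimization has no such trade-off, since the iteration count of accelerated gradient descent does not depend on $d$. This raises the question of whether sampling is possible in polylogarithmically many rounds in $d$ with messages of $\tilde O(d)$ bits. To our knowledge the question was open even for constant $\kappa$ and $\varepsilon$. We answer it positively, with the accelerated dependence on $\kappa$.

**Main Contributions.**

- We show that a small Gaussian shift can be simulated, with exponentially small error, from two linear measurements of the shift. The decoder rotates shared noise by an angle that is a Lipschitz function of the measurements. As a result, a diffusion can be simulated over a constant time interval in logarithmically many rounds of $\tilde O(d)$ bits.
- For strongly convex potentials, we propose $\text{ROTA}^{sc}$ and prove that it needs $\tilde O(\sqrt\kappa)$ rounds. The proof includes accelerated entropy decay for a Hamiltonian system whose position carries the Brownian noise that the simulation requires.
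- For non-convex potentials with a log-Sobolev inequality, we propose $\text{ROTA}^{nc}$ and prove that it needs $\tilde O(\kappa)$ rounds.

**Table 1.** Dependence on $d$ at constant $\kappa$ and accuracy, omitting logarithmic factors. Rows marked † are oracle algorithms, made distributed by summing the clients' answers to each query.

| Algorithm | Rounds | Numbers per client per round | Notes |
|---|---|---|---|
| FA-LD (Deng et al. 2024) | $d^{1/2}$ | $d$ | Wasserstein error |
| AFHMC (Liang et al. 2026) | $d^{1/3}$ | $d$ | Wasserstein error |
| Proximal sampler† (Fan, Yuan, and Chen 2023) | $d^{1/2}$ | $d$ | |
| OpenAI (2026)† | $d^{a}$, any fixed $a>0$ | $d$ | $\kappa\le2$, error $1/10$ |
| Picard Metropolis† (Grazzi and Zanella 2025) | $d^{1/2}$ | $d^{1/2}$ | shared randomness |
| Parallel Langevin† (Anari, Chewi, and Vuong 2024) | $1$ | $d^{3/2}$ | |
| **ROTA** | $\mathbf 1$ | $\boldsymbol d$ | shared randomness |

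## 2 Related Works

**Federated Samplers.** Deng et al. (2024) analyze Langevin dynamics with local steps and periodic averaging. Vono et al. (2022) compress the gradients of a Langevin sampler. Liang et al. (2026) obtain $O((d/\varepsilon^2)^{1/3}\log(d/\varepsilon^2))$ rounds, and a logarithmic bound when the heterogeneity is small. Our bounds contain no heterogeneity parameter.

**Query Complexity and Parallel Sampling.** A bound on gradient queries gives a bound on rounds. Chen, Chewi, Rakhlin, and Zhang (2026) improve such bounds by exact simulation of diffusions. OpenAI (2026) obtains a subpolynomial bound with unrestricted computation, and Zhou and Suzuki (2026) study whether polylogarithmically many queries suffice. Our clients evaluate many gradients locally, so our results concern communication only.

The use of Picard iteration to parallelize a sampler comes from Shen and Lee (2019) and Anari, Chewi, and Vuong (2024). Grazzi and Zanella (2025) apply it to the accept/reject decisions of a Metropolis chain. This is the closest predecessor of our iteration, which replaces those discontinuous decisions by Lipschitz angles.

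**Channel Simulation and Exact Simulation.** With shared randomness, a sample can be transmitted at a cost close to a relative entropy (Harsha et al. 2010; Li and El Gamal 2018). These schemes send the index of a shared candidate, which is not a continuous function of the target. Rotations of a Gaussian pair appear in elliptical slice sampling (Murray, Adams, and MacKay 2010). We have not seen the rotation of Lemma 1 elsewhere.

Rejection of whole paths with a Poisson estimator goes back to Beskos and Roberts (2005). The acceptance rule we use is that of first-order rejection sampling (Chen, Chewi, Daskalakis, and Rakhlin 2026; Chen, Chewi, Rakhlin, and Zhang 2026).

**Accelerated Mixing.** Cao, Lu, and Wang (2023) prove accelerated $L^2$ decay for underdamped Langevin dynamics. Lu (2026) proves it in entropy, and Mitra et al. (2026) treat randomized Hamiltonian Monte Carlo. From the last two works we take the idea of bounding the second time derivative of the squared Wasserstein distance to equilibrium. We prove the version we need for a different process, built on the extended target of the proximal sampler (Lee, Shen, and Tian 2021). Lemma 5 is known from entropic optimal transport (Gentil, Léonard, and Ripani 2017; Chizat et al. 2020), and we include a short proof.

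## 3 Preliminaries

### 3.1 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm, and $\|X\|_\infty=\max_j\|X_j\|$ for a path $X$. The symbols $\mathrm{TV}$, $\mathrm{KL}$ and $W_2$ have their usual meanings. We write $\mathsf H$ for differential entropy, $\mathrm{MI}$ for mutual information, and $\mathrm{FI}(\rho\|\nu)=\mathbb E_\rho\|\nabla\log(\rho/\nu)\|^2$.

A *complex Gaussian* vector has independent $\mathcal N(0,I)$ real and imaginary parts. The letter $C$ denotes a universal constant that may change between lines, and $2\pi$ always denotes the number. All proofs are in the appendix.

**Definition 1 (Protocol).** The server and the clients share random variables that are independent of the $f_c$. In a round, each client uploads a bit string and the server broadcasts a bit string. Local computation uses exact real arithmetic.

**Definition 2 ($\mu$-LSI).** A density $\pi$ satisfies the log-Sobolev inequality with constant $\mu>0$ if $2\mu\,\mathrm{KL}(\rho\|\pi)\le\mathrm{FI}(\rho\|\pi)$ for all $\rho$.

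### 3.2 Assumptions

**Assumption 1.** Each $f_c$ is differentiable, and $\nabla V$ is $L$-Lipschitz.

**Assumption 2.** The target $\pi$ satisfies the $\mu$-LSI. The constants $L,\mu$ are known, and $\kappa:=L/\mu\ge1$.

**Assumption 3.** All parties know a point $x^\circ$ with $V(x^\circ)-\inf V\le d$.

**Remark 1.** Assumption 2 holds when $V$ is $\mu$-strongly convex. Assumption 3 weakens the customary assumption that a minimizer is known, and we do not count the cost of finding $x^\circ$. By rescaling $x$, we assume throughout that $L=1/2$ and $\mu=1/(2\kappa)$.

### 3.3 Review: Modular Aggregation and Euler Chains

To *aggregate* a number $y=\sum_c y_c$ at precision $\iota$, client $c$ rounds $Ny_c/\iota$ to an integer and sends it modulo $\lceil\iota^{-2}\rceil$. The server broadcasts the modular sum. Everyone multiplies its residue of least absolute value by $\iota/N$. This costs $O(\log(1/\iota))$ bits. If $|y|\le\iota^{-1/2}$ and $4N<\iota^{-1/2}$, the result is within $\iota$ of $y$, however large the individual $y_c$ are.

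A *window* is an Euler chain

$$X_{j+1}=X_j+\tau\, b_j(X)+\sqrt{2\tau}\,G_j,\qquad 0\le j<n, \tag{2}$$

with independent $G_j\sim\mathcal N(0,I_d)$ and $n\tau\le1$. Everyone knows $X_0$. The drift $b_j(X)$ depends only on $X_0,\dots,X_j$. It equals $\sum_c b_j^c(X)$, where client $c$ can evaluate $b_j^c$ on any path. We write $P$ for the law of (2), and $R(X)=\max_j\|X_j-X_0\|$.

**Definition 3 (Admissible window).** A window is $\ell$-admissible if $\|b_0\|\le6\sqrt{d\ell}$ and, for all paths $X,X'$ from $X_0$ and all $j'\le j<n$,

$$\|b_j(X)-b_j(X')\|\le3\|X-X'\|_\infty, \tag{3}$$

$$\|b_j(X)-b_{j'}(X)\|\le2\|X_j-X_{j'}\|+(j-j')\tau\big(6\sqrt{d\ell}+R(X)\big). \tag{4}$$

Taking $j'=0$ in (4) gives

$$\|b_j(X)\|\le12\sqrt{d\ell}+3R(X). \tag{5}$$

## 4 Federated Sampling with Rotated Shared Noise

ROTA divides time into windows of constant duration and treats each in the same way.

- The path is described by shared noise and $\tilde O(d)$ angles, however small the step size is.
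- All angles are updated together, and each round halves the error.
- One rejection test per window removes the error caused by using few angles.

We first describe this subroutine, and then give variants for strongly convex and non-convex potentials.

### 4.1 Simulating One Window

**The angle function.** Let $g(w)=\sum_{r\ge1}w^r/(r\cdot r!)$. For $z\in\mathbb C$, put $\check z=z/\max\{1,|z|\}$, and define $a(z)$ as the unique real solution of

$$a+\operatorname{Im}g(e^{\mathrm ia}\check z)=0. \tag{6}$$

If $\zeta$ is complex Gaussian and $v$ is a short real vector, then $\operatorname{Re}(e^{\mathrm ia(v^\top\zeta)}\zeta)$ is almost exactly $\mathcal N(v,I)$ (Lemma 1). The number $v^\top\zeta$ is linear in $v$, so it can be aggregated.

**The proposal.** Split the $n$ steps into $T$ blocks of $k$ steps, indexed by $m=0,\dots,T-1$, and let $\Delta=k\tau$. Draw shared complex Gaussians $\zeta_0,\dots,\zeta_{n-1}\in\mathbb C^d$. For $\alpha\in\mathbb R^T$, define

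$$X_j(\alpha)=X_0+\sqrt{2\tau}\sum_{l<j}\operatorname{Re}\big(e^{\mathrm i\alpha_{\lfloor l/k\rfloor}}\zeta_l\big),$$

$$Z_m=\sqrt{2\tau}\sum_{l=mk}^{mk+k-1}\zeta_l,\qquad z_m(\alpha)=\tfrac12\, b_{mk}(X(\alpha))^\top Z_m .$$

Let $\Phi(\alpha)_m=a(z_m(\alpha))$. This depends only on the angles with index below $m$, so $\Phi$ has a unique fixed point $\alpha^*$. The path $X^*=X(\alpha^*)$ approximately follows (2) with $b_j$ replaced by the frozen drift $\bar b_j:=b_{k\lfloor j/k\rfloor}$. We write $Q$ for the law of that frozen chain.

**The correction.** Put $e_j=b_j-\bar b_j$. Comparing Gaussian transition densities gives

$$\Lambda(X):=\log\frac{dP}{dQ}(X)=\frac12\sum_{j<n}\langle e_j,X_{j+1}-X_j\rangle-\frac\tau4\sum_{j<n}\langle e_j,b_j+\bar b_j\rangle .$$

The first sum is additive over clients. For the second, draw independent shared $u_r\sim\mathcal N(0,I_d)$ and uniform indices $j_r\in\{0,\dots,n-1\}$, and set

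$$S=\frac12\sum_{j<n}\langle e_j,X_{j+1}-X_j\rangle-\frac{n\tau}{4M}\sum_{r=1}^M\langle u_r,e_{j_r}\rangle\langle u_r,b_{j_r}+\bar b_{j_r}\rangle. \tag{7}$$

Then $\mathbb E[S\mid X]=\Lambda(X)$, and $S$ is a function of $2M+1$ numbers that can be aggregated. We write $[S]$ for $S$ clipped to $[-1,1]$.

> **Algorithm 1: Window$(b,X_0,\tau,n,\ell)$**
>
> Set $T=C_0d\ell^2$, $M=C_0d\ell$ and $\iota=e^{-C_1\ell}$. Aggregate and evaluate $a(\cdot)$ at precision $\iota$.
>
> 1. Run $5\ell$ independent attempts in parallel. In each attempt:
>    1. Draw $\zeta_0,\dots,\zeta_{n-1}$ and set $\alpha=0$.
>    2. For $2C_1\ell$ rounds, aggregate all the $z_m(\alpha)$ and then set $\alpha_m\leftarrow a(z_m)$ for all $m$.
>    3. Draw $J\sim\mathrm{Poisson}(2)$, and reject if $J>4\ell$.
>    4. In one round, compute independent copies $S_1,\dots,S_J$ of (7) at $X(\alpha)$.
>    5. Accept $X(\alpha)$ with probability $\prod_{r\le J}(1+[S_r])/2$.
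> 2. Take the first accepted path, or the constant path if there is none.
> 3. Add independent shared $\mathcal N(0,\iota I_d)$ noise to each of $X_1,\dots,X_n$, and **return** the path.

**Theorem 1.** *There are a universal $\theta\in(0,1/6]$ and universal integers $C_0,C_1,\ell_0$ with the following property. Let $\ell\ge\max\{\ell_0,\log(ndN)\}$ be an integer, let $T$ divide $n$, and let $n\tau\in[\theta/2,\theta]$. Then Algorithm 1 uses $O(\ell)$ rounds, in each of which a client sends and receives $O(d\ell^4)$ bits. If the window is $\ell$-admissible, the law of the returned path is within $e^{-\ell}$ of $P$ in total variation.*

**Remark 2.** Communication depends on the number of steps $n$ only through $\log n$. The step size can therefore be made polynomially small at almost no cost in communication.

### 4.2 ROTA for Strongly Convex Potentials

Acceleration requires momentum that persists for a long time, while Theorem 1 requires strong noise at the point where gradients are evaluated. To have both, we write $x=q+\xi$ and consider

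$$dq=p\,dt,\qquad dp=-\nabla V(x)\,dt,\qquad d\xi=-(\xi+\nabla V(x))\,dt+\sqrt2\,dW. \tag{8}$$

This process preserves

$$\Pi(q,\xi,p)\propto\exp\big(-V(q+\xi)-\tfrac12\|\xi\|^2-\tfrac12\|p\|^2\big).$$

Under $\Pi$, the variables $x\sim\pi$, $\xi\sim\mathcal N(0,I)$ and $p\sim\mathcal N(0,I)$ are independent. The Euler chain for $x$ has the form (2), with

$$b_j=p_j+q_j-X_j-\nabla V(X_j),\qquad q_{j+1}=q_j+\tau p_j,\qquad p_{j+1}=p_j-\tau\nabla V(X_j). \tag{9}$$

The vectors $q$ and $p$ are never communicated. Since (9) is linear, client $c$ keeps additive shares of them and updates its shares using $\nabla f_c$. Client 1 also carries the terms that everyone knows.

Fix a smooth probability density $\varphi$ with compact support in $(1,2)$.

> **Algorithm 2: $\text{ROTA}^{sc}$**
>
> 1. Draw shared $x\sim\mathcal N(x^\circ,I)$ and $\xi\sim\mathcal N(0,I)$. Set $q=x-\xi$.
> 2. For each of $K$ stages:
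>    1. Reset $p$ to a fresh shared $\mathcal N(0,I)$ vector.
>    2. Draw a shared duration $U=C_2\sqrt\kappa\,U'$, where $U'\sim\varphi$.
>    3. Split the stage into $\lceil U/\theta\rceil$ equal windows of $n$ steps each.
>    4. On each window in turn, run Algorithm 1 with drift (9), and update the shares of $q,p$ along the returned path.
> 3. **Return** the last point of the path.

The total simulated time is at most $t_*=2C_2\sqrt\kappa K$. We set $K=\lceil C_3\log(d\kappa/\varepsilon)\rceil$ and

$$k=\lceil C_3t_*^5/\varepsilon^2\rceil,\qquad \ell=\lceil C_4\log(Nd\kappa/\varepsilon)\rceil,\qquad n=kT. \tag{10}$$

Here $C_2,C_3,C_4$ are sufficiently large universal constants, chosen in this order.

**Theorem 2.** *Suppose that $V$ is $\mu$-strongly convex and Assumptions 1–3 hold. For every $\varepsilon\in(0,1/2]$, the law of the output of Algorithm 2 is within $\varepsilon$ of $\pi$ in total variation. The algorithm always uses $O(\sqrt\kappa\,\ell^2)$ rounds, in each of which a client sends and receives $O(d\ell^4)$ bits.*

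**Remark 3.** $\text{ROTA}^{sc}$ has the following properties.

- **Communication.** The number of rounds and the message size both match distributed accelerated gradient descent, up to logarithmic factors.
- **Heterogeneity.** Only the sum $V$ must be smooth and convex. The gradients of the clients may differ arbitrarily.
- **Computation.** The local work is polynomial in $d$, $\kappa$, $1/\varepsilon$ and $\log N$. Only the communication is polylogarithmic in $1/\varepsilon$.

### 4.3 ROTA for Non-Convex Potentials

Without convexity we simulate the Langevin diffusion $dx=-\nabla V(x)\,dt+\sqrt2\,dW$. Let $t_*$ be the smallest multiple of $\theta$ that is at least $C_3\kappa\log(d\kappa/\varepsilon)$, and choose $k,\ell,n$ by (10).

> **Algorithm 3: $\text{ROTA}^{nc}$**
>
> 1. Draw a shared starting point from $\mathcal N(x^\circ,I)$.
> 2. Run Algorithm 1 on $t_*/\theta$ consecutive windows, with $\tau=\theta/n$ and $b_j=-\nabla V(X_j)$.
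> 3. **Return** the last point of the path.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. For every $\varepsilon\in(0,1/2]$, the law of the output of Algorithm 3 is within $\varepsilon$ of $\pi$ in total variation. The algorithm always uses $O(\kappa\ell^2)$ rounds, in each of which a client sends and receives $O(d\ell^4)$ bits.*

## 5 Conclusion

We have shown that federated sampling with model-sized messages needs only polylogarithmically many rounds in the dimension and the inverse accuracy. The round complexity is at most $\tilde O(\sqrt\kappa)$ for strongly convex potentials and $\tilde O(\kappa)$ under a log-Sobolev inequality. The results are theoretical: they use shared randomness and a large polynomial amount of local computation. We do not prove a lower bound in $\kappa$, and we have not optimized the logarithmic factors.

## Appendix A: Proofs of Results for One Window

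The constants are fixed in the order $\theta,C_0,C_1,\ell_0$. Lemmas 2–4 assume the hypotheses of Theorem 1, including admissibility. Note that $T\Delta\le\theta$ and $\Delta\le1/(C_0d\ell^2)$.

### A.1 Some Basic Lemmas

We begin with the properties of the rotation.

**Lemma 1.** *The function $a$ in (6) is well defined and $12$-Lipschitz. Let $\zeta$ be complex Gaussian in any dimension, and let $v$ be a real vector with $\|v\|\le1$. Then the law of $\operatorname{Re}(e^{\mathrm ia(v^\top\zeta)}\zeta)$ is within $6\exp(-1/(4\|v\|^2))$ of $\mathcal N(v,I)$ in total variation.*

*Proof.* We have $wg'(w)=e^w-1$, and $|g'|\le e-1<2$ on the unit disc. The derivative in $a$ of the left side of (6) is therefore

$$\operatorname{Re}\exp(e^{\mathrm ia}\check z)\ge e^{-1}\cos1>1/6.$$

The left side is also $2$-Lipschitz in $z$, because $z\mapsto\check z$ is the projection onto the disc. This proves the first claim.

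Put $z=v^\top\zeta$, and for fixed $\zeta$ define $\Psi(\psi)=\psi+\operatorname{Im}g(e^{\mathrm i\psi}\check z)$. This is an increasing diffeomorphism with

$$\Psi(\psi+2\pi)=\Psi(\psi)+2\pi,\qquad \Psi'(\psi)=\operatorname{Re}\exp(e^{\mathrm i\psi}\check z).$$

By (6), the angle $\psi=\phi+a(e^{\mathrm i\phi}z)$ satisfies $\Psi(\psi)=\phi$. The law of $\zeta$ is invariant under multiplication by $e^{\mathrm i\phi}$. Hence, for bounded measurable $F$,

$$\begin{aligned}
\mathbb EF(e^{\mathrm ia(z)}\zeta)&=\mathbb E\int_0^{2\pi}F\big(e^{\mathrm i(\phi+a(e^{\mathrm i\phi}z))}\zeta\big)\frac{d\phi}{2\pi}\\
&=\mathbb E\int_0^{2\pi}F(e^{\mathrm i\psi}\zeta)\,\Psi'(\psi)\frac{d\psi}{2\pi}
=\mathbb E\big[F(\zeta)\operatorname{Re}e^{\check z}\big].
\end{aligned}$$

Now let $F$ take values in $[0,1]$ and depend only on $G=\operatorname{Re}\zeta$. Since $\mathbb E\cos(v^\top\operatorname{Im}\zeta)=e^{-\|v\|^2/2}$,

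$$\mathbb E[F(G)\operatorname{Re}e^z]=\mathbb E\big[F(G)e^{v^\top G-\|v\|^2/2}\big]=\mathbb EF(G+v).$$

The two displays differ by at most $\mathbb E[(e+e^{\operatorname{Re}z})\mathbf 1_{|z|>1}]$. We have $\mathbb P(|z|>1)=\exp(-1/(2\|v\|^2))$. By Cauchy–Schwarz, the difference is at most $(e+e^{\|v\|^2})\exp(-1/(4\|v\|^2))$. ∎

Call a random $\alpha$ *adapted* if $\alpha_m$ depends only on the noise in blocks $0,\dots,m$. The map $\Phi$ preserves this property, and $\alpha^*$ has it. Define

$$D(\alpha,\alpha')=\big(\mathbb E\|X(\alpha)-X(\alpha')\|_\infty^2\big)^{1/2}.$$

**Lemma 2.** *If $\theta$ is small enough, then $D(\Phi(\alpha),\Phi(\alpha'))\le\frac12D(\alpha,\alpha')$ for all adapted $\alpha,\alpha'$.*

*Proof.* Write $D=D(\alpha,\alpha')$, and let $\mathbb E_m$ condition on the blocks before $m$. The vector $\delta_m=b_{mk}(X(\alpha))-b_{mk}(X(\alpha'))$ is determined by those blocks, and $\mathbb E\|\delta_m\|^2\le9D^2$ by (3). Set

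$$F_m=e^{\mathrm i\Phi(\alpha)_m}-e^{\mathrm i\Phi(\alpha')_m}.$$

Lemma 1 gives $|F_m|\le6|\delta_m^\top Z_m|$.

Block $m$ contributes $\operatorname{Re}(F_mZ_m)$ to the difference of the new paths. For real $u$ we have $\mathbb E|u^\top Z_m|^2=4\Delta\|u\|^2$. Testing against real unit vectors and using Cauchy–Schwarz gives

$$\|\mathbb E_m\operatorname{Re}(F_mZ_m)\|\le24\Delta\|\delta_m\|. \tag{11}$$

Let $Z_m^*$ be the largest norm of a partial sum of the terms defining $Z_m$. Doob's inequality gives $\mathbb E(Z_m^*)^4\le C(\Delta d)^2$. By Cauchy–Schwarz again,

$$\mathbb E_m\big[|F_m|^2(Z_m^*)^2\big]\le C\Delta^2d\,\|\delta_m\|^2. \tag{12}$$

At any step, the difference of the new paths is the sum of three parts. We bound the $L^2$ norm of the maximum of each.

- The conditional means of the completed blocks contribute at most $72\theta D$, by (11).
- The centered completed blocks form a martingale. They contribute at most $C\sqrt{T\Delta^2d}\,D$, by (12) and Doob's inequality.
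- The incomplete block has squared norm at most $\sum_m|F_m|^2(Z_m^*)^2$. It also contributes at most $C\sqrt{T\Delta^2d}\,D$.

Since $T\Delta^2d\le\theta$, the total is at most $C\sqrt\theta\,D$. ∎

Next we show that $P$ and $Q$ have a bounded likelihood ratio on typical paths.

**Lemma 3.** *Let $\mathcal G$ be the set of paths with*

$$\max_j\|b_j\|\le40\sqrt{d\ell},\qquad\max_j\|e_j\|^2\le\frac1{32\ell},\qquad|\Lambda|\le\frac12 .$$

*If $C_0$ is large enough, then $P(\mathcal G)\ge1-3e^{-2\ell}$ and $Q(\mathcal G)\ge1-3e^{-2\ell}$.*

*Proof.* Work under either law, with driving noise $G_j$. Gaussian concentration and a union bound over at most $n^2\le e^{2\ell}$ pairs show that, except with probability $e^{-2\ell}$,

$$\Big\|\sqrt{2\tau}\sum_{j'\le l<j}G_l\Big\|\le6\sqrt{(j-j')\tau d\ell}\qquad\text{for all }j'<j.$$

On this event, (5) gives $R\le\theta(12\sqrt{d\ell}+3R)+6\sqrt{\theta d\ell}$. Since $\theta\le1/6$, we obtain $R\le9\sqrt{d\ell}$ and $\|b_j\|\le40\sqrt{d\ell}$. The path then moves by at most $46\sqrt{\Delta d\ell}$ within a block. By (4), $\|e_j\|\le107\sqrt{\Delta d\ell}$, which gives the second condition for large $C_0$.

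Substituting the increments into $\Lambda$ gives

$$\Lambda=\sqrt{\tau/2}\sum_j\langle e_j,G_j\rangle\pm\frac\tau4\sum_j\|e_j\|^2,$$

with the plus sign under $P$ and the minus sign under $Q$. On the event above, the second term is at most $1/4$ in absolute value, and the first is unchanged by inserting the predictable indicators $\mathbf 1\{\|e_j\|^2\le1/(32\ell)\}$. With these indicators it is a sub-Gaussian martingale sum with variance proxy at most $1/(64\ell)$. It exceeds $1/4$ in absolute value with probability at most $2e^{-2\ell}$. ∎

An *ideal attempt* tests the exact fixed-point path $X^*$, with no rounding and no cutoff on $J$. Its *accepted measure* is $\mathcal A\mapsto\mathbb P(X^*\in\mathcal A,\ \text{accept})$.

**Lemma 4.** *If $C_0$ is large enough, the accepted measure of an ideal attempt is within $Ce^{-2\ell}$ of $e^{-1}P$ in total variation norm.*

*Proof.* Condition on the blocks before $m$, and put

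$$v=\sqrt{\tau/2}\,(b_{mk},\dots,b_{mk})\in\mathbb R^{kd}.$$

Under $Q$, the increments in block $m$, divided by $\sqrt{2\tau}$, have law $\mathcal N(v,I)$. For $X^*$ they are the rotated vector of Lemma 1. If $\|b_{mk}\|\le40\sqrt{d\ell}$, then $\|v\|^2\le800/(C_0\ell)\le1/(12\ell)$, so the two conditional laws are within $6e^{-3\ell}$. Coupling block by block until the first failure gives

$$\mathrm{TV}(\operatorname{law}X^*,Q)\le6Te^{-3\ell}+Q(\mathcal G^c)\le9e^{-2\ell}. \tag{13}$$

By the Poisson generating function, a path $X$ is accepted with probability $\exp(\mathbb E\{[S]\mid X\}-1)$. Fix $X\in\mathcal G$. Each of the $M$ independent products in (7) has sub-exponential norm at most

$$C\max_j\|e_j\|\,\|b_j+\bar b_j\|\le C\sqrt d.$$

Since $M=C_0d\ell$, Bernstein's inequality gives $\mathbb P(|S-\Lambda|>s\mid X)\le2e^{-4\ell s}$ for all $s\ge1/2$, when $C_0$ is large. Using $|\Lambda|\le1/2$, we get

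$$\big|\mathbb E\{[S]\mid X\}-\Lambda\big|\le\int_{1/2}^\infty2e^{-4\ell s}ds\le e^{-2\ell}.$$

On $\mathcal G$, the acceptance probability is thus $e^{-1}(dP/dQ)(1+O(e^{-2\ell}))$. Lemma 3 and (13) finish the proof. ∎

### A.2 Proof of Theorem 1

*Proof.* There are $2C_1\ell+1$ rounds. In each, an attempt aggregates $O(T+\ell M)=O(d\ell^2)$ numbers of $O(\ell)$ bits. With $5\ell$ attempts, this gives the communication bound.

In the rest of the proof, the constants in $e^{O(\ell)}$ do not depend on $C_1$. We compare one attempt with the ideal attempt that uses the same randomness.

*Convergence of the angles.* Suppose first that aggregation omits the modular reduction, so that it is always accurate to $\iota$. Rounding is deterministic and coordinatewise, so each iterate $\alpha^{(r)}$ is adapted. It differs from $\Phi(\alpha^{(r-1)})$ by $O(\iota)$ in each coordinate. By Lemma 2,

$$D(\alpha^{(r)},\alpha^*)\le\tfrac12D(\alpha^{(r-1)},\alpha^*)+e^{O(\ell)}\iota,\qquad D(0,\alpha^*)\le e^{O(\ell)}.$$

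By Markov's inequality, the final path $\hat X$ satisfies

$$\|\hat X-X^*\|_\infty\le e^{O(\ell)}\iota \tag{14}$$

except with probability $e^{-2\ell}$.

*The test.* Except with probability $Ce^{-2\ell}$, we have $J\le4\ell$, and each of the at most $5n$ vectors $\zeta_l,u_r$ has norm at most $e^{2\ell}$. On this event $R(X(\alpha))\le e^{O(\ell)}$ for every $\alpha$. By (5), every aggregated number then has absolute value at most $e^{O(\ell)}\le\iota^{-1/2}$, so the modular reduction changes nothing.

By (3) and (14), each computed $S_r$ is within $e^{O(\ell)}\iota$ of its ideal value. The same holds for the acceptance probability. Using a common uniform variable, the two decisions differ with an additional probability of at most $e^{O(\ell)}\iota$.

*The final noise.* We may regard this noise as added to every attempt. Under (14), the Gaussians with covariance $\iota I$ centered at $\hat X$ and $X^*$ are within $e^{O(\ell)}\sqrt\iota$ in total variation.

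The noise also changes $P$ very little. Translate a path by a fixed $s=(0,s_1,\dots,s_n)$. By (3), this changes each conditional mean in (2) by at most $5\|s\|_\infty$. The translated law therefore has relative entropy at most $25n\|s\|_\infty^2/(4\tau)$ with respect to $P$. Pinsker's inequality and averaging over $s$ give

$$\mathrm{TV}\big(P*\mathcal N(0,\iota I),P\big)\le e^{O(\ell)}\sqrt\iota.$$

*Conclusion.* Choose $C_1$ so large that all the terms $e^{O(\ell)}\sqrt\iota$ are at most $e^{-2\ell}$. By Lemma 4, the accepted measure of an actual attempt, after the noise is added, is within $Ce^{-2\ell}$ of $e^{-1}P$. For $\ell\ge\ell_0$ its mass is at least $1/3$, so its normalization is within $Ce^{-2\ell}$ of $P$. All attempts fail with probability at most $(2/3)^{5\ell}\le e^{-2\ell}$. The total error is at most $Ce^{-2\ell}\le e^{-\ell}$. ∎

## Appendix B: Proofs of Results for Strongly Convex Potentials

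### B.1 Some Basic Lemmas

We use three standard facts.

**(F1)** *Föllmer's formula* (Lehec 2013). Let $Y$ have finite relative entropy with respect to $\mathcal N(x,I)$. Let $Z_t=(1-t)x+tY+\sqrt{t(1-t)}\,G$, with an independent $G\sim\mathcal N(0,I)$. Then

$$\mathrm{KL}(\operatorname{law}Y\,\|\,\mathcal N(x,I))=\frac12\int_0^1\mathbb E\Big\|\mathbb E\Big[\frac{Y-Z_t}{1-t}\,\Big|\,Z_t\Big]\Big\|^2dt.$$

**(F2)** (Ambrosio, Gigli, and Savaré 2008, Theorem 8.3.1.) If a weakly continuous curve $\rho_t$ with finite second moments solves $\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0$, then $W_2^2(\rho_0,\rho_1)\le\int_0^1\mathbb E_{\rho_t}\|v_t\|^2dt$.

**(F3)** (Bakry, Gentil, and Ledoux 2014.) A $\mu$-strongly log-concave density satisfies the $\mu$-LSI. The $\mu$-LSI implies $\mathrm{Cov}\preceq I/\mu$ and $W_2^2\le2\,\mathrm{KL}/\mu$. Under convolution, the constants $1/\mu$ add. Along a Langevin diffusion, $\frac d{dt}\mathrm{KL}=-\mathrm{FI}$, and $\mathrm{FI}$ is non-increasing if the target is log-concave.

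The first lemma lets us differentiate $W_2^2$ twice without any regularity of transport maps.

**Lemma 5.** *Let $X,Y\in\mathbb R^d$ have finite second moments, differential entropies and mutual information. For every $h>0$,*

$$W_2^2(\operatorname{law}X,\operatorname{law}Y)\le\mathbb E\|X-Y\|^2+h^2\big(2\,\mathrm{MI}(X;Y)-\mathsf H(X)-\mathsf H(Y)+d\log(2\pi h^2)\big).$$

*Proof.* By scaling, assume $h=1$. Let $Z_t=(1-t)X+tY+\sqrt{t(1-t)}\,G$, with $G$ an independent standard Gaussian. Then

$$\dot Z_t=\frac12\Big(\frac{Y-Z_t}{1-t}-\frac{X-Z_t}{t}\Big).$$

The law of $Z_t$ solves the continuity equation with velocity $\mathbb E[\dot Z_t\mid Z_t]$. By (F2) and Jensen's inequality,

$$W_2^2\le\frac12\int_0^1\mathbb E\Big\|\mathbb E\Big[\frac{Y-Z_t}{1-t}\Big|Z_t,X\Big]\Big\|^2dt+\frac12\int_0^1\mathbb E\Big\|\mathbb E\Big[\frac{X-Z_t}{t}\Big|Z_t,Y\Big]\Big\|^2dt.$$

Apply (F1) conditionally on $X$. The first term equals

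$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y|X)\,\|\,\mathcal N(X,I)\big)=\tfrac12\mathbb E\|X-Y\|^2+\tfrac d2\log2\pi-\mathsf H(Y)+\mathrm{MI}(X;Y).$$

The second term is the same with $X$ and $Y$ exchanged. ∎

Let $\rho_t$ be the law of $(q_t,\xi_t,p_t)$ under (8), and suppose that $\rho_0\le B\Pi$ for some finite $B$. Write $\Pi_q$ and $\Pi_{q,\xi}$ for marginals of $\Pi$. Let $\nu_q$ and $\sigma_{t,q}$ be the conditional laws of $\xi$ given $q$ under $\Pi$ and $\rho_t$ respectively. Each $\nu_q$ is $1$-strongly log-concave. Define

$$E(t)=\mathrm{KL}(\rho_t\|\Pi),\qquad A(t)=\mathrm{KL}(\operatorname{law}(q_t,\xi_t)\|\Pi_{q,\xi}),\qquad \mathcal I(t)=\mathbb E\,\mathrm{FI}(\sigma_{t,q_t}\|\nu_{q_t}).$$

**Lemma 6.** *The process (8) preserves $\Pi$. Moreover, $\rho_t\le B\Pi$, $E(t)\le E(0)$ and $\int_0^\infty\mathcal I(t)\,dt\le E(0)$.*

*Proof.* Consider the splitting scheme that alternates two moves of duration $\delta$. The first is the Hamiltonian flow of $(q,p)$ with $\xi$ fixed. The second is the diffusion of $\xi$ with $(q,p)$ fixed. The coefficients are globally Lipschitz, so the law after $\lceil t/\delta\rceil$ pairs of moves converges weakly to $\rho_t$ as $\delta\to0$. Both moves preserve $\Pi$, and hence so does (8). The bounds on $\rho_t$ and $E(t)$ follow.

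Given $(q,p)$, the second move is a Langevin diffusion for $\nu_q$. By (F3), it lowers the relative entropy by at least $\delta$ times the expected Fisher information of $\operatorname{law}(\xi|q,p)$ relative to $\nu_q$, measured at the end of the move. By convexity of $\mathrm{FI}$, this expectation is at least

$$\mathbb E\,\mathrm{FI}(\operatorname{law}(\xi|q)\|\nu_q)=\sup_{F\in C_c^\infty(\mathbb R^{2d};\mathbb R^d)}\mathbb E\big[2\langle F,\xi+\nabla V(q+\xi)\rangle-2\operatorname{div}_\xi F-\|F\|^2\big],$$

where $F=F(q,\xi)$. The first move leaves the relative entropy unchanged. Thus $\delta$ times the sum of this functional over all steps is at most $E(0)$. The variational formula shows that the functional is weakly lower semicontinuous, so Fatou's lemma gives the integral bound. ∎

Resetting the momentum at time $t$ leaves relative entropy $A(t)$. The next lemma therefore shows that each stage removes a constant fraction of the relative entropy.

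**Lemma 7.** *If $C_2$ is large enough, the stage duration $U$ satisfies $\mathbb EA(U)\le\frac34E(0)$.*

*Proof.* Define

$$w(t)=\tfrac12W_2^2(\operatorname{law}q_t,\Pi_q),\qquad H(t)=\mathsf H(q_t),\qquad H_*=\mathsf H(\Pi_q),\qquad \Gamma(t)=\mathsf H(p_t\mid q_t,\xi_t).$$

The chain rule gives

$$E(t)-A(t)=\tfrac12\mathbb E\|p_t\|^2+\tfrac d2\log2\pi-\Gamma(t). \tag{15}$$

Since $\rho_t\le B\Pi$, the second moments and relative entropies are bounded uniformly in $t$. So are $|H(t)|$ and $|\Gamma(t)|$. Since $\Pi_q=\pi*\mathcal N(0,I)$, (F3) gives

$$0\le w(t)\le(2\kappa+1)E(0)\le3\kappa E(0). \tag{16}$$

Fix $t>0$. By Brenier's theorem, there is a function $Y$ of $q_t$ with law $\Pi_q$ and $\mathbb E\|q_t-Y\|^2=2w(t)$. Below, $o(1)$ refers to $h\to0$ and is uniform in $t$.

*Step 1: the second difference of $w$.* Fix $q_t$, $\xi_t$ and the Brownian increments on $[t,t+h]$. We have

$$q_{t+h}=q_t+hp_t-\int_0^h(h-s)\nabla V(x_{t+s})\,ds.$$

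By Grönwall's inequality, $x_{t+s}$ is a $Cs$-Lipschitz function of $p_t$ for $s\le1$. Hence $p_t\mapsto(q_{t+h}-q_t)/h$ is the identity plus a $Ch^2$-Lipschitz map. For small $h$ it is bi-Lipschitz, with Jacobian determinant at least $(1-Ch^2)^d$. Conditioning does not increase entropy, and the increments are independent of the state. Therefore

$$\mathrm{MI}(q_t;q_{t+h})\le H(t+h)-\Gamma(t)-d\log h+o(1). \tag{17}$$

Apply Lemma 5 to $(q_{t+h},Y)$ and to $(q_{t-h},Y)$. By data processing, $\mathrm{MI}(q_{t\pm h};Y)\le\mathrm{MI}(q_{t\pm h};q_t)$. We bound these two terms by (17), at times $t$ and $t-h$ respectively.

For the quadratic terms, we use $q_{t\pm h}=q_t\pm hp_t-\frac{h^2}2\nabla V(x_t)+O(h^{5/2})$ in $L^2$. This gives

$$\tfrac12\mathbb E\|q_{t+h}-Y\|^2+\tfrac12\mathbb E\|q_{t-h}-Y\|^2=2w(t)+h^2\big(\mathbb E\|p_t\|^2+\mathbb E\langle Y-q_t,\nabla V(x_t)\rangle+o(1)\big).$$

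The terms in $\log h$ cancel. Using (15), we obtain

$$\frac{w(t+h)+w(t-h)-2w(t)}{h^2}\le2\big(E(t)-A(t)\big)+\mathbb E\langle Y-q_t,\nabla V(x_t)\rangle+H(t)-H_*+r_h(t)+o(1), \tag{18}$$

where $r_h(t)=\Gamma(t)-\Gamma(t-h)+\frac12\big(H(t+h)-H(t-h)\big)$.

*Step 2: the force term.* We drop the index $t$ and put $\eta=\nabla V(Y+\xi)-\nabla V(q+\xi)$. Since $V$ is convex and $\frac12$-smooth,

$$\langle Y-q,\nabla V(q+\xi)\rangle\le V(Y+\xi)-V(q+\xi)-\|\eta\|^2. \tag{19}$$

By the definition of $\nu$,

$$V(Y+\xi)-V(q+\xi)=\log\frac{\nu_q(\xi)}{\nu_Y(\xi)}+\log\Pi_q(q)-\log\Pi_q(Y).$$

Take expectations, and use $A=\mathrm{KL}(\operatorname{law}q\|\Pi_q)+\mathbb E\,\mathrm{KL}(\sigma_q\|\nu_q)$. This gives

$$\mathbb E[V(Y+\xi)-V(q+\xi)]=\mathbb E\,\mathrm{KL}(\sigma_q\|\nu_Y)-A-H+H_*. \tag{20}$$

The scores of $\nu_q$ and $\nu_Y$ differ by $\eta$, and $\nu_Y$ satisfies the $1$-LSI. Hence

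$$\mathbb E\,\mathrm{KL}(\sigma_q\|\nu_Y)\le\tfrac12\mathbb E\,\mathrm{FI}(\sigma_q\|\nu_Y)\le\mathcal I+\mathbb E\|\eta\|^2. \tag{21}$$

By (19)–(21), the right side of (18) is at most $2E(0)-3A(t)+\mathcal I(t)+r_h(t)+o(1)$.

*Step 3: averaging.* Let $\varphi_U$ be the density of $U$. Multiply (18) by $\varphi_U(t)$, integrate, and move the time shifts onto $\varphi_U$. As $h\to0$, the left side tends to $\int\varphi_U''w$. Also $\int\varphi_Ur_h\to0$, because $H$ and $\Gamma$ are bounded. Lemma 6 and (16) now give

$$3\,\mathbb EA(U)\le\big(2+\|\varphi_U\|_{L^\infty}+3\kappa\|\varphi_U''\|_{L^1}\big)E(0)\le\Big(2+\frac C{C_2}+\frac C{C_2^2}\Big)E(0).$$

For large $C_2$ the last factor is at most $9/4$. ∎

The last lemma controls the initialization and the tails. It does not use convexity.

**Lemma 8.** *Under Assumptions 1–3, $\mathcal N(x^\circ,I)\le B\pi$ with $\log B=3d+\frac d2\log\kappa$. Let $\ell\ge40+4\log\kappa$. Under any law $\rho\le B\Pi$, the vector $y=(\nabla V(x),\xi,p)$ satisfies*

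$$\mathbb E\|y\|^2\le d\ell,\qquad\mathbb P(\|y\|^2>d\ell)\le e^{-\ell/8}.$$

*Proof.* By (F3), $\mathrm{Cov}(\pi)\preceq2\kappa I$. Gaussians maximize entropy for a given covariance, so

$$\log\int e^{-V}=\mathsf H(\pi)-\mathbb E_\pi V\le\tfrac d2\log(2\pi\cdot2e\kappa)-\inf V.$$

Smoothness gives $V(x^\circ+u)-\frac12\|u\|^2\le V(x^\circ)+\|\nabla V(x^\circ)\|^2$ for all $u$. It also gives $\|\nabla V(x^\circ)\|^2\le V(x^\circ)-\inf V\le d$. The logarithm of the density ratio is therefore at most $2d+\frac d2\log(2e\kappa)\le\log B$.

Next, $V(x-u)\le V(x)-\langle u,\nabla V(x)\rangle+\frac14\|u\|^2$. Integrating $e^{-V(x-u)}$ over $x$ gives $\mathbb E_\pi e^{\langle u,\nabla V\rangle}\le e^{\|u\|^2/4}$. By independence, $\mathbb E_\Pi e^{\langle u,y\rangle}\le e^{\|u\|^2/2}$ for all $u\in\mathbb R^{3d}$. Averaging over $u\sim\mathcal N(0,I/2)$ yields $\mathbb E_\Pi e^{\|y\|^2/4}\le2^{3d/2}$. Thus

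$$\mathbb E_\rho e^{\|y\|^2/4}\le B\,2^{3d/2}\le e^{d\ell/8}.$$

Jensen's and Markov's inequalities finish the proof. ∎

### B.2 Proof of Theorem 2

*Proof.* By (10), $\log(ndN)=O(\log(Nd\kappa/\varepsilon)+\log\ell)$. For large $C_4$, the parameters therefore meet the conditions of Theorem 1 and Lemma 8. Each window has duration in $[\theta/2,\theta]$, so there are at most $2t_*/\theta=O(\sqrt\kappa\,\ell)$ windows. Theorem 1 gives the communication bound.

For accuracy, we compare three processes: the algorithm, the Euler chain (2) with drift (9), and the exact process (8). Let $\omega$ collect the initial variables, the stage durations and the fresh momenta. It has the same law in all three.

*The exact process mixes.* By Lemma 8, its initial law is at most $B\Pi$. This remains true at all times, even conditionally on the durations, because both (8) and the resets preserve $\Pi$. By Lemma 7 and convexity of $\mathrm{KL}$, the final $x$ has relative entropy at most $(3/4)^K\log B\le\varepsilon^2/8$ with respect to $\pi$. By Pinsker's inequality, its law is within $\varepsilon/4$ of $\pi$.

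*The Euler chain is close to it.* Let $t_j$ be the grid times, whose spacing is at most $1/n$. Let $\hat p_j,\hat q_j$ be obtained by applying (9), with the resets, to the points $x_{t_j}$ of the exact process. Put $\delta=\sqrt{d\ell/n}$, so that $\delta^2\le1/k$.

For $t\in[t_j,t_{j+1})$, Lemma 8 gives $\|x_t-x_{t_j}\|_{L^2}\le C\delta$, conditionally on the durations. Integrating once and then twice gives

$$\|p_t-\hat p_j\|_{L^2}\le Ct_*\delta,\qquad\|q_t-\hat q_j\|_{L^2}\le Ct_*^2\delta. \tag{22}$$

Given $\omega$, both the exact $x$ and the continuously interpolated Euler chain have noise $\sqrt2\,dW$, and their drifts are Lipschitz functionals of the past path. Along the exact path, these drifts differ by at most $Ct_*^2\delta$ in $L^2$. By Girsanov's theorem, the relative entropy of the exact law of $(\omega,\text{path})$ with respect to the Euler law is at most $Ct_*^5/k$. For large $C_3$, the two laws are within $\varepsilon/8$ in total variation.

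*The windows are admissible.* Call a window *good* if, at its start, the quantities in (9) satisfy

$$\max\{\|p_0\|,\ \|X_0-q_0\|,\ \|\nabla V(X_0)\|\}\le2\sqrt{d\ell}.$$

A good window has $\|b_0\|\le6\sqrt{d\ell}$. The four terms of $b_j$ in (9) are Lipschitz in the path with constants $\theta/2$, $\theta^2/2$, $1$ and $1/2$, which proves (3). On every path we also have

$$\|\nabla V(X_j)\|\le2\sqrt{d\ell}+R/2,\qquad\|p_j\|\le4\sqrt{d\ell}+R/2.$$

Thus $p_j+q_j$ changes by at most $\tau(6\sqrt{d\ell}+R)$ per step, which proves (4). So good windows are $\ell$-admissible.

Goodness is an event determined by $\omega$ and the earlier path. Under the exact law, Lemma 8, (22) and Markov's inequality bound the probability that some window is not good by

$$\frac{2t_*}\theta\Big(e^{-\ell/8}+\frac{Ct_*^4}n\Big)\le\frac\varepsilon8.$$

Under the Euler law this probability is therefore at most $\varepsilon/4$.

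*The algorithm follows the Euler chain.* Couple the two window by window. As long as their histories agree and the current window is good, Theorem 1 lets the next window agree except with probability $e^{-\ell}$. The two paths thus differ with probability at most $\varepsilon/4+2t_*e^{-\ell}/\theta\le\varepsilon/2$.

The total error is at most $\varepsilon/2+\varepsilon/8+\varepsilon/4<\varepsilon$. ∎

## Appendix C: Proofs of Results for Non-Convex Potentials

### Proof of Theorem 3

*Proof.* There are $t_*/\theta=O(\kappa\ell)$ windows. As in Appendix B.2, the parameters meet the conditions of Theorem 1, which gives the communication bound.

Let $x_t$ be the Langevin diffusion started from $\mathcal N(x^\circ,I)$. By Lemma 8 and the invariance of $\pi$, its law is at most $B\pi$ at all times. Applying Lemma 8 with independent standard Gaussians $\xi,p$ gives

$$\mathbb E\|\nabla V(x_t)\|^2\le d\ell,\qquad\mathbb P(\|\nabla V(x_t)\|^2>d\ell)\le e^{-\ell/8}. \tag{23}$$

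By Assumption 2 and (F3), $\mathrm{KL}(\operatorname{law}x_{t_*}\|\pi)\le e^{-t_*/\kappa}\log B\le\varepsilon^2/8$. The law of $x_{t_*}$ is therefore within $\varepsilon/4$ of $\pi$.

By (23), the mean squared displacement of $x_t$ within a grid step is at most $Cd\ell/n\le C/k$. Girsanov's theorem bounds the relative entropy of the diffusion with respect to the interpolated Euler chain by $Ct_*/k$. The two path laws are thus within $\varepsilon/8$.

The drift $b_j=-\nabla V(X_j)$ always satisfies (3) and (4). A window is therefore admissible whenever $\|\nabla V(X_0)\|\le6\sqrt{d\ell}$. By (23), the probability under the Euler law that some window is not admissible is at most $\varepsilon/8+t_*e^{-\ell/8}/\theta\le\varepsilon/4$.

Coupling window by window with Theorem 1, the algorithm and the Euler chain differ with probability at most $\varepsilon/4+t_*e^{-\ell}/\theta\le\varepsilon/2$. The three errors add up to less than $\varepsilon$. ∎
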